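\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bx}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\title{Bits and splats: the distortion exponent of quantized\\ 2D Gaussian splatting for curved edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine how the number of splats trades off against the precision of their attributes in additive 2D Gaussian splatting. We consider a piecewise smooth image with a jump, whose edges have nonvanishing curvature. It is represented by $N$ splats with centers on a grid of step $h$ and at most $K$ distinct covariances, where $\log^3N\le K\le N$. If the colors have magnitude at most $\exp(N^{o(1)})$, we prove that the least squared error is
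\[
\frac1{NK}+\frac{h}{\sqrt K}+h^2
\]
up to a factor $N^{o(1)}$. This error is attained with colors $\pm1$ and a covariance codebook that does not depend on the image. It follows that the best exponent of unquantized splatting is kept exactly when each splat has, to leading order, at least $3\log_2N$ bits of position and $\log_2N$ bits of covariance. One bit of color suffices. With more splats, edges can be resolved to width about $h^2$, far below the grid step, whereas rounding an accurate fit to a randomly offset grid gives error at least of order $h$. Finally, we show that no position codebook of the same size, fixed in advance, improves the exponent for all translates of the image.
\end{abstract}

\section{Quantized 2D Gaussian Splatting}

A transform coder must decide how many coefficients to keep and how finely to quantize each one. For an orthonormal transform, coefficient errors add, and both decisions are well understood. In \textit{2D Gaussian splatting} (GS) \cite{gaussianimage}, the coefficients are the positions, covariances and colors of a collection of Gaussians. Two of these attributes enter the image non-linearly, and an encoder can use one attribute to make up for the coarseness of another.

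Ding, Gorle, Jeong, Sagan and Weissman \cite{source} studied GS as a non-linear transform for compression. On quantizing a fitted image, they found that positions are far more fragile than covariances and colors, and they recommended that codecs give positions more bits. Their experiment leaves open whether this is a property of the representation or of rounding after the fit. If it is a property of the representation, one would like to know how many bits each attribute needs, and how many can be saved by rendering more splats.

We answer these questions, to leading order at high resolution, for piecewise smooth images with curved edges. One formula gives the least distortion for every splat count, grid step and covariance codebook size in a wide range (Theorem~\ref{thm:main}). Its lower bound applies to every encoder. Its upper bound comes from an explicit construction in which a color is only a sign.

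\subsection{Background}

\subsubsection{Splats and Codebooks}

We use the additive rendering rule of \cite{gaussianimage,source} on a continuous domain, with one color channel and without truncation or clipping:
\begin{equation}\label{eq:render}
S(z)=\sum_{j=1}^N c_j\,G_{\mu_j,\Sigma_j}(z),\qquad
G_{\mu,\Sigma}(z)=\exp\bigl(-(z-\mu)^\top\Sigma^{-1}(z-\mu)\bigr),\qquad z\in\R^2 .
\end{equation}
We call the positive definite matrix $\Sigma_j$ the \textit{shape} of a splat. Repeated splats are allowed and are counted with multiplicity.

\begin{definition}[Quantized representation]
An $(N,K,h,B)$-\textit{representation} is a sum \eqref{eq:render} that obeys the following budgets.
\begin{center}\small
\begin{tabular}{ll}\toprule
\textbf{Notation}&\textbf{Description}\\\midrule
$N\ge2$ & There are at most $N$ splats.\\
$1\le K\le N$ & At most $K$ distinct shapes occur.\\
$0<h\le1$ & Every center lies in the grid $h\Z^2\cap[0,1]^2$.\\
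$B\ge1$ & Every color is a real number in $[-B,B]$.\\\bottomrule
\end{tabular}
\end{center}
We write $D_I(N,K,h,B)$ for the infimum of $\int_{[0,1]^2}|I-S|^2$ over these representations.
\end{definition}

A fixed-length record for one splat thus has about $\log_2(1/h)$ bits for each coordinate of the position and $\log_2K$ bits for the shape. The condition $K\le N$ loses nothing, since $N$ splats use at most $N$ shapes.

\subsubsection{Image Model}

We work with a version of the cartoon model of \cite{curvelets}.

\begin{definition}[Piecewise smooth image]\label{def:image}
An image is \textit{piecewise smooth} if it is a finite sum $I=\sum_i a_i\one_{\Omega_i}$. Here $a_i\in C^\infty(\R^2)$ is real, and $\Omega_i$ is a domain with closure in $(0,1)^2$, bounded by a simple closed curve made of finitely many compact regular $C^\infty$ arcs. These arcs are the \textit{edges}. The image is \textit{curved} if no edge has a point of zero curvature.

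The image has a \textit{curved jump} at a point if near that point, possibly after exchanging the coordinates,
\begin{equation}\label{eq:jump}
I(z)=a_-(z)+a(z)\,\one\{z_2>\varphi(z_1)\}\quad\text{a.e.},
\end{equation}
where $a_-,a,\varphi$ are smooth, and $a\ne0$ and $\varphi''\ne0$ at the point.
\end{definition}

A disc is the simplest example. Curved images may also have shading, corners, occlusions and nonconvex objects.

\subsection{Main Theoretical Results}

Throughout, we write
\[
\Delta\triangleq\frac1{NK}+\frac h{\sqrt K}+h^2 .
\]

\begin{theorem}\label{thm:main}
Let $I$ be a curved piecewise smooth image with a curved jump, and let $\varepsilon>0$. There are constants $c=c(I)>0$ and $C=C(I,\varepsilon)$ such that, whenever $\log^3N\le K\le N$,
\[
\frac{c\,\Delta}{\log^8(NB)}\;\le\;D_I(N,K,h,B)\;\le\;CN^\varepsilon\Delta .
\]
\end{theorem}

The two inequalities follow from the next two theorems, each of which says more. We begin with the construction.

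\begin{theorem}[Achievability]\label{thm:upper}
Let $\varepsilon>0$ and $\log^3N\le K\le N$. There is a set $\mathcal S$ of at most $K$ shapes, depending only on $N,K,h,\varepsilon$, with the following property. To every piecewise smooth image $I$ we can assign a sum $S_I$ of at most $N$ splats, with centers in $h\Z^2\cap[0,1]^2$, shapes in $\mathcal S$ and colors $\pm1$, such that:
\begin{enumerate}
\item[(a)] If $I$ is curved, then $\|I-S_I\|_{L^2(\R^2)}^2\le C(I,\varepsilon)N^\varepsilon\Delta$.
\item[(b)] If the closures of the $\Omega_i$ lie in the open disc inscribed in $[0,1]^2$, then the same bound holds on average over all rotations of $I$ about the center of the square. No curvature assumption is needed here.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof sketch.} We cut the frequencies of size about $R$ into about $K$ angular sectors. The part of the image in one sector is a superposition of thin splats of width $1/R$ and length $K/R$, which have area $K/R^2$. Once this area exceeds $h^2$, the grid is dense in the metric of the splat for most orientations, even if the splat is much thinner than $h$. The superposition can then be sampled on a sublattice of the grid, and the few remaining orientations are dropped. This works up to $R\approx\sqrt K/h$. Keeping the centers in the square limits the length to $1$, and hence $R$ to $h^{-2}$. Only splats nearly tangent to an edge or close to a corner matter, and there are about $K+R/K$ of them, which limits $R$ to $NK$. The error left above frequency $R$ is about $1/R$. Finally, a real color is emulated by signed copies of a splat at slightly different dilations. The full proof is in Appendix~\ref{app:upper}.

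\begin{theorem}[Converse]\label{thm:lower}
Let $I$ be piecewise smooth, and let $W$ be an open set containing a curved jump of $I$. There is $c=c(I,W)>0$ such that every $(N,K,h,B)$-representation $S$ satisfies
\[
\int_W|I-S|^2\ge \frac{c\,\Delta}{\log^8(NB)} .
\]
The $K$ shapes may depend on $I$, and the colors may have unlimited precision.
\end{theorem}

\noindent\textit{Proof sketch.} We slide a wave packet of width $\delta$ and length about $K\delta$ along the jump, keeping it tangent to the edge. The image always responds to the packet. At most positions, none of the $K$ shapes is aligned with it, and a splat can then respond only if its center lies in a slight enlargement of the packet. When $\delta\ll1/(NK)$, there are too few centers for this to happen often. When $\delta\ll h/\sqrt K$, most packets contain no grid point at all. A packet of nearly unit length gives the term $h^2$. In each case the error is at least about $\delta$. The full proof is in Appendix~\ref{app:lower}.

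\begin{remark}
Theorem~\ref{thm:lower} needs some bound on the colors. Let $h=1/2$, and let $I$ be the indicator of a disc centered at the grid point $\mu=(1/2,1/2)$. Then $I=\one\{v>v_0\}$, where $v=e^{-|z-\mu|^2}$. The function $v^{-1}\one\{v>v_0\}$ has bounded variation, so some polynomial $P$ of degree less than $N$ approximates it in $L^2[0,1]$ with squared error $O(1/N)$. The function $vP(v)$ is a sum of $N$ concentric splats with colors of size $2^{O(N)}$. Its distortion is $O(1/N)$, although $\Delta\ge1/4$.
\end{remark}

\section{Applications to Codec Design}

\subsection{Bit Allocation}

Taking logarithms in Theorem~\ref{thm:main} gives the distortion exponent.

\begin{corollary}\label{cor:bits}
Let $I$ be as in Theorem~\ref{thm:main}. Let $N\to\infty$ with $\log^3N\le K\le N$, $K=N^{\kappa+o(1)}$, $h=N^{-\beta+o(1)}$ and $\log B\le N^{o(1)}$. Then
\[
D_I(N,K,h,B)=N^{-\min\{1+\kappa,\ \beta+\kappa/2,\ 2\beta\}+o(1)} .
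\]
In particular, the distortion is $N^{-2+o(1)}$ if and only if $\kappa=1$ and $\beta\ge3/2$.
\end{corollary}

The exponent $2$ is also the limit for unquantized centers under the same color bound, as one sees by letting $h\to0$ in Theorem~\ref{thm:lower}. To keep it, a splat needs $3\log_2N$ bits for its two coordinates, $\log_2N$ bits for its shape, and one bit for its color. To leading order the allocation is $3:1:0$.

More generally, write $N=2^n$, $K=2^k$ and $h=2^{-b}$, with $k\le n$. Under the same assumptions, distortion $2^{-u}$ is attainable, up to $o(n)$ terms, exactly when
\[
n+k\ge u,\qquad 2b+k\ge 2u,\qquad 2b\ge u .
\]
By the middle inequality, the geometry of a splat takes at least $2u$ bits. Within the limits set by the other inequalities, position bits and shape bits can be exchanged one for one. Table~\ref{tab:corners} lists the corners of this region.

\begin{table}[h]
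\centering\small
\begin{tabular}{lcccc}\toprule
\textbf{Operating point}&\textbf{Finest splats}&$\log_2N$&\textbf{Shape bits}&\textbf{Bits per coordinate}\\\midrule
Fewest shapes&$D\times D$&$u$&$0$&$u$\\
Fewest splats&$\sqrt D\times D$&$u/2$&$u/2$&$3u/4$\\
Coarsest grid&$1\times D$&$u$&$u$&$u/2$\\\bottomrule
\end{tabular}
\caption{Three ways to reach distortion $D=2^{-u}$, to leading order. Each uses one bit of color.}
\label{tab:corners}
\end{table}

\subsection{Rounding After Fitting}

In the rest of this section, $I$ is any piecewise smooth image with a curved jump, $0<h\le1$, norms are in $L^2(\R^2)$, and $c>0$ depends only on $I$. The proofs are in Appendix~\ref{app:apps}.

The experiment in \cite{source} rounds a fit that was made without regard to the grid. We model this by giving the grid a random offset.

\begin{proposition}\label{prop:round}
Let $S$ be any finite sum of splats. Let $y$ be uniform in $[0,h]^2$, and form $S_y$ by moving each center to the nearest point of $y+h\Z^2$. Then
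\[
\max\bigl\{\|I-S\|^2,\ \E\|I-S_y\|^2\bigr\}\ge c\,h .
\]
\end{proposition}

Fitting to distortion $2^{-u}$ and keeping that distortion after rounding therefore takes at least $u-O(1)$ bits per coordinate, however many splats are used. For a curved image, an encoder that knows the grid saves a quarter of these bits without changing the exponent of the splat count. It saves half of them if it may square the splat count.

\subsection{Other Position Codebooks and Other Kernels}

A vector quantizer for the positions, fixed before the image is seen, cannot improve the exponent.

\begin{proposition}\label{prop:vq}
Fix $N,K,h,B$ and any set $\mathcal P\subset[0,1]^2$ of at most $h^{-2}$ points. There is a translate $I'$ of $I$, supported in $(0,1)^2$, such that $\|I'-S\|^2\ge c\,\Delta/\log^8(NB)$ for every sum $S$ of at most $N$ splats with centers in $\mathcal P$, at most $K$ shapes and colors in $[-B,B]$.
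\end{proposition}

For a fixed shape codebook, the term $h/\sqrt K$ does not depend on the kernel being Gaussian or on the colors being bounded.

\begin{proposition}\label{prop:kernel}
Let $g_1,\dots,g_K\in L^2(\R^2)$, and let $\mathcal V$ be the span of their translates by $h\Z^2$. If $y$ is uniform in $[0,h]^2$, then
\[
\E\inf_{S\in\mathcal V}\|I(\cdot-y)-S\|^2\ge c\,h/\sqrt K .
\]
\end{proposition}

Thus, for a curved image and in the range where $h/\sqrt K$ dominates $\Delta$, Gaussians with one-bit colors attain the best exponent available to any $K$ fixed kernels on average over shifts.

\subsection{Related Work and Future Directions}

The closest theoretical work is by Erb, Hangelbroek and Ron \cite{ehr}. They transferred the curvelet bound of Cand\`es and Donoho \cite{curvelets} to sums of $N$ Gaussians with unquantized parameters, obtaining squared error $O(N^{-2}\log^3N)$ for cartoon images. From them we take the idea of replacing a band-limited directional piece by a sampled convolution with a Gaussian. Their centers are free, while ours must all lie on one grid. Daniels and Rigollet \cite{dr} give approximation guarantees for general splat models. Kim et al.\ \cite{kim} give a lower bound for three-dimensional Gaussians near a surface, by bounding the area that one Gaussian can resolve. These results do not restrict the precision of the attributes.

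On the coding side, GaussianImage \cite{gaussianimage} uses a separate quantizer for each attribute. Later codecs allocate precision by calibration \cite{cali}, or justify the allocation by reverse water-filling in an additive error model \cite{geta}. In such a model each attribute contributes its own error term. The term $h/\sqrt K$ shows that the optimal distortion couples positions and shapes.

Several of our tools are classical. Frequency sectors of adjustable width interpolate between wavelets, curvelets and ridgelets \cite{ridgelets,alpha}. Approximation with one-bit coefficients has been studied for band-limited signals \cite{dd} and for neural networks \cite{gl}. The converse uses van der Corput's method for counting lattice points near a curve \cite{gk}, and the threshold $N=h^{-2/3}$ has the exponent of Jarn\'ik's bound for lattice points on convex curves \cite{jarnik}. Proposition~\ref{prop:kernel} uses the fiber description of shift-invariant spaces \cite{bdr} and averaging over shifts \cite{bu}.

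Several questions remain open.
\begin{itemize}
\item \textbf{Lower-order factors}: We do not know which logarithmic factors, if any, belong in Theorem~\ref{thm:main}.
\item \textbf{Nonnegative colors}: Our construction relies on cancellation, so the trade-off may differ without it, and under $\alpha$-blending.
\item \textbf{Higher dimensions}: The volume count behind Theorem~\ref{thm:upper} suggests the law $(NK)^{-1/(d-1)}+hK^{-1/d}+h^d$ in $\R^d$. Our converse is specific to the plane.
\end{itemize}

\subsection{Discussion}

The results support the recommendation of \cite{source}, and show that it is not an artifact of rounding. At the operating point with the fewest splats, positions need three times as many bits as shapes under every encoder. The results also show that rounding overstates the need, by a factor between $4/3$ and $2$.

These are asymptotic statements about a continuous image, with large constants, so they do not predict the bit depth needed for a particular photograph. They concern the alphabets from which attributes are drawn. Entropy coding across splats may reduce the number of stored bits further.

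\section{Conclusion}

For piecewise smooth images with curved edges, and colors of size at most $\exp(N^{o(1)})$, we found the distortion exponent of additive 2D Gaussian splatting as a function of the splat count, the grid step and the number of shapes. Color precision does not affect it. Shape precision and position precision substitute for one another, and rendering more splats can reduce the position precision to half of what rounding requires.

\appendix

\section{Proofs: Achievability}\label{app:upper}

We use the convention $\hat f(\xi)=\int f(z)e^{-i\xi\cdot z}dz$. We may assume $\varepsilon\le1$, and we put $\lambda=N^{\varepsilon/20}$. In this appendix, implied constants depend on $I$ and $\varepsilon$, and they are uniform over the rotations in part (b). A quantity is \textit{negligible} if it is $O(N^{-A})$ for every fixed $A$.

Note that $\Delta\ge N^{-2}$. If $N$ is bounded or $\Delta\ge\lambda^{-20}$, the choice $S_I=0$ proves the theorem. We therefore assume that $N$ is large and $\Delta<\lambda^{-20}$. In particular, $h<\lambda^{-10}$.

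\subsection{Preliminaries}

For $\xi\neq0$, the divergence theorem gives
\[
\int_\Omega a\,e^{-i\xi\cdot z}dz=\frac{i}{|\xi|^2}\Bigl(\int_{\partial\Omega}a\,(\xi\cdot\nu)\,e^{-i\xi\cdot z}ds-\int_\Omega(\xi\cdot\nabla a)\,e^{-i\xi\cdot z}dz\Bigr),
\]
where $\nu$ is the outer normal. Applying this $M$ times, we obtain
\begin{equation}\label{eq:div}
\hat I(\xi)=\sum m(\xi)\int g(s)\,e^{-i\xi\cdot\gamma(s)}ds+O_M(|\xi|^{-M}).
\end{equation}
The sum is finite. In each term, $\gamma$ is an edge parametrized by arc length, $g$ is smooth, and $m$ is smooth away from $0$ and homogeneous of degree at most $-1$.

On an arc of nonvanishing curvature, the integral in \eqref{eq:div} is $O(|\xi|^{-1/2})$ by van der Corput's lemma \cite[Ch.~VIII]{stein}. Hence
\begin{equation}\label{eq:decay}
|\hat I(\xi)|^2\lesssim|\xi|^{-3}\quad(|\xi|\ge1)\qquad\text{if $I$ is curved.}
\end{equation}
Every piecewise smooth image satisfies $\|I(\cdot+y)-I\|^2\lesssim|y|$. Averaging over $|y|\le1/R$ and using Plancherel's theorem gives
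\begin{equation}\label{eq:tail}
\int_{|\xi|>R}|\hat I|^2\lesssim 1/R .
\end{equation}

Our building block is
\[
H(u)=|u|^2e^{-|u|^2},\qquad \hat H(\xi)=\pi\bigl(1-|\xi|^2/4\bigr)e^{-|\xi|^2/4}.
\]
Its Fourier transform has no zero in the closed unit disc, and its real multiples can be built from signs.

\begin{lemma}\label{lem:signs}
There is a set $\mathcal T\subset[1,\infty)$ of size $O(\log N)$, depending only on $N$ and $\varepsilon$, with the following property. For every $c\in[-1,1]$, the function $cH$ is within $O(N^{-4})$ in $L^2(\R^2)$ of a sum of $O(\lambda)$ terms $\pm e^{-\tau|u|^2}$ with $\tau\in\mathcal T$.
\end{lemma}

\begin{proof}
The map $f(s)=e^{-(1+s)|\cdot|^2}$ from $[0,\infty)$ to $L^2$ has bounded derivatives of each order, and $f'(0)=-H$. Let $M=\lceil80/\varepsilon\rceil$, and let $d_s$ be the forward difference with step $s$. Then
\[
s f'(0)=\sum_{j=1}^M\frac{(-1)^{j-1}}j\,d_s^jf(0)+O(s^{M+1}),
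\]
by Taylor's theorem, since the formula is exact for polynomials of degree at most $M$. So $M!\,sH$ is within $O(s^{M+1})$ of a fixed integer combination of $f(0),f(s),\dots,f(Ms)$.

Up to an error $O(N^{-4})$, write $|c|/M!$ as a sum of $O(\lambda)$ powers of two from $[N^{-4},1/\lambda]$. To do so, repeat the largest such power as often as possible, and then use binary digits. Adding the corresponding combinations, with the sign of $c$, approximates $cH$ with error $O(\lambda^{-M}+N^{-4})=O(N^{-4})$. Take $\mathcal T$ to be the set of numbers $1+js$ with $0\le j\le M$ and $s$ one of these powers of two.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\paragraph{A: Frequency cells.}
Put $R_0=\lambda^3$ and $R_1=1/(\lambda^{16}\Delta)$, so that $\lambda^4\le R_1\le NK/\lambda^{16}$. Let $R$ range over the $O(\log N)$ values $2R_0,4R_0,\dots$ that do not exceed $R_1$. Define
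\[
K_R=\min\bigl\{\lceil K/\lambda^8\rceil,\ \lfloor R/\lambda^3\rfloor\bigr\},\qquad\text{so that}\qquad
\frac R{K_R}\le\frac{\lambda^8R}K+2\lambda^3 .
\]
For each $R$, let $\theta$ range over $K_R$ unit vectors at angular spacing $\pi/K_R$.

Take a standard smooth partition into dyadic annuli and equal angular sectors. It consists of even nonnegative functions $\chi_0$ and $\chi_{R,\theta}$, which we call \textit{cells}. Their sum is at most $1$, and it equals $1$ for $|\xi|\le R_1/2$. The cell $\chi_0$ is supported in $|\xi|\le2R_0$. The cell $\chi_{R,\theta}$ is supported where $R/2\le|\xi|\le2R$ and $\xi$ is within angle $\pi/K_R$ of $\pm\theta$.

To $\chi_{R,\theta}$ we attach the symmetric matrix $T$ with
\[
T\theta=\frac{\theta}{10R},\qquad T\theta^\perp=\frac{K_R\,\theta^\perp}{10R},
\]
and to $\chi_0$ the matrix $T=\Id/(10R_0)$. In all cases $\|T\|\le\lambda^{-3}$. The function $\chi(T^{-1}\cdot)$ is supported in the unit disc, and its derivatives of each order are bounded uniformly over the cells.

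Define $I_\chi$ by $\hat I_\chi=\chi\hat I$, and put
\[
c_\chi(u)=\frac1{(2\pi)^2}\int\frac{\chi(\xi)\hat I(\xi)}{\hat H(T\xi)}\,e^{i\xi\cdot Tu}d\xi,
\qquad\text{so that}\qquad I_\chi(Tu)=(c_\chi*H)(u).
\]
The function $c_\chi$ is the convolution of $I(T\cdot)$ with a real function from a fixed bounded set of Schwartz functions. Hence $c_\chi$ is a real Schwartz function, $\|c_\chi\|_\infty\lesssim1$, and its spectrum lies in the unit disc.

\paragraph{B: Sampling on the grid.}
In the variable $u$, the grid becomes the lattice $\Gamma=T^{-1}h\Z^2$, with dual lattice $\Gamma^*=(2\pi/h)T\Z^2$. Call the cell \textit{good} if $\Gamma^*$ has no nonzero vector of length at most $8\lambda$. The cell $\chi_0$ is good, because $h<\lambda^{-10}$.

Consider a good cell, and take a reduced basis $e_1,e_2$ of $\Gamma$. Thus $|e_1|\le|e_2|$, and the angle between them lies in $[\pi/3,2\pi/3]$. The dual basis vector orthogonal to $e_1$ has length at most $8/|e_2|$, so $|e_2|<1/\lambda$. Replace each $e_i$ by an integer multiple with length in $[1/(2\lambda),1/\lambda]$. These multiples generate a sublattice $\Gamma'\subset\Gamma$ of covolume $\varrho\asymp\lambda^{-2}$, whose nonzero dual vectors have length at least $2\pi\lambda$.

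By Poisson summation, the function
\begin{equation}\label{eq:sample}
\sum_{p\in\Gamma'}\varrho\,c_\chi(p)\,H(u-p)
\end{equation}
has Fourier transform $\hat H(\xi)\sum_{k\in(\Gamma')^*}\hat c_\chi(\xi+k)$. The terms have disjoint supports, and those with $k\ne0$ are supported in $|\xi|\ge2\pi\lambda-1$. The Gaussian decay of $\hat H$ shows that \eqref{eq:sample} differs negligibly from $c_\chi*H$ in $L^2$.

\paragraph{C: Most samples are negligible.}
Fix a good cell $\chi_{R,\theta}$ and put $\alpha=\lambda(K_R^{-1}+R^{-1/2})$. Let $E_\theta$ consist of the endpoints of all edges and the edge points $\gamma(s)$ at which
\[
\psi(s)\triangleq|\theta\cdot\gamma'(s)|\le\alpha .
\]
We claim that $c_\chi(p)$ is negligible whenever $p$ is at distance more than $\lambda$ from $T^{-1}E_\theta$.

Insert \eqref{eq:div} into the definition of $c_\chi$. Since $|\xi|\ge\lambda^3$ on the cell, the remainder contributes an arbitrarily high power of $1/N$ once $M$ is large. Each other term has the form
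\[
(\det T)^{-1}\int g(s)\,f_m\bigl(p-T^{-1}\gamma(s)\bigr)\,ds,\qquad \hat f_m=\frac{(m\chi)(T^{-1}\cdot)}{\hat H},
\]
and the functions $f_m$ are uniformly Schwartz. Let $\zeta$ be a smooth cutoff supported in the unit disc and equal to $1$ on the disc of radius $1/2$. Multiplying the integrand by $\zeta((p-T^{-1}\gamma(s))/\lambda)$ causes a negligible change. By Fourier inversion, it then suffices to show that
\begin{equation}\label{eq:osc}
\int g(s)\,\zeta\Bigl(\frac{p-T^{-1}\gamma(s)}\lambda\Bigr)e^{-i\xi\cdot\gamma(s)}ds
\end{equation}
is negligible, uniformly for $\xi$ in the support of the cell.

The integrand vanishes near the endpoints of $\gamma$, and $\psi(s)>\alpha$ on its support. If this support is nonempty, then $\alpha<1$ and so $K_R>\lambda$. On the support we then have $|\xi\cdot\theta|\gtrsim R$ and $|\xi\cdot\theta^\perp|\lesssim R/K_R\le R\psi/\lambda$, which give $|\xi\cdot\gamma'|\gtrsim R\psi$.

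Put $\omega=R\psi/\lambda$. Since $R\psi^2\ge\lambda^2$, we have $\omega\ge1/\psi\ge1$ and $\omega^2\ge R$. The first derivative of $T^{-1}\gamma/\lambda$ is $O(\omega)$, and its higher derivatives are $O(R)$. So the $j$th derivative of the amplitude in \eqref{eq:osc} is $O(\omega^j)$. For $j\ge1$, the $j$th derivative of $\xi\cdot\gamma'$ is $O(R)=O(\omega^jR\psi)$. After $j$ integrations by parts, the integrand is therefore $O((\omega/(R\psi))^j)=O(\lambda^{-j})$. This proves the claim.

In \eqref{eq:sample}, we retain only the points $p$ within distance $\lambda$ of $T^{-1}E_\theta$. For $\chi_0$, we retain those within distance $\lambda$ of $T^{-1}\operatorname{supp}I$; the other values of $c_{\chi_0}$ are negligible by the convolution form in Step A. The discarded terms have negligible sum. Indeed, there are polynomially many with $|p|\le N^3$, and for $|p|>N^3$ the convolution form gives $|c_\chi(p)|\lesssim_A|p|^{-A}$ for every $A$.

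\paragraph{D: Counting splats and shapes.}
Fix $R$, and cut the edges into $O(1+1/\alpha)$ pieces of length at most $\alpha$. If a piece contains a point with $\psi\le\alpha$, then $\psi\lesssim\alpha$ on the whole piece. For a given piece, this happens for $O(\min\{1,\alpha\}K_R)$ values of $\theta$. So there are $O(K_R)$ such pairs of a piece and a direction. There are also $O(K_R)$ pairs of an endpoint and a direction.

For each pair of the first kind, the image of the piece under $T^{-1}$ has length
\[
\lesssim\alpha\,(R\alpha+R/K_R)\lesssim R\alpha^2\lesssim\lambda^2(1+R/K_R^2).
\]
A curve of length $\Lambda$ has $O(\lambda^4(1+\Lambda))$ points of $\Gamma'$ within distance $\lambda$. We thus retain $O(\lambda^6(K_R+R/K_R))$ terms at scale $R$, and $O(\lambda^8)$ terms for $\chi_0$.

Each retained coefficient satisfies $\varrho|c_\chi(p)|\le1$. Apply Lemma~\ref{lem:signs} to it, and return to the variable $z=Tu$. The resulting terms are splats with color $\pm1$, center $Tp\in h\Z^2$ and shape $T^2/\tau$. Their centers are within $\lambda^{-2}$ of $\bigcup_i\overline{\Omega_i}$, so they lie in $[0,1]^2$. Let $S_I$ be their sum over all good cells. The number of splats is
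\[
\lesssim\lambda^9+\lambda^7\log N\Bigl(\frac K{\lambda^8}+\frac{\lambda^8R_1}K+\lambda^3\Bigr)\lesssim\frac{N\log N}\lambda+\lambda^{11},
\]
which is at most $N$ for large $N$.

Let $\mathcal S$ consist of the matrices $T^2/\tau$ over all cells and all $\tau\in\mathcal T$. It does not depend on $I$. Its size is $O(\lceil K/\lambda^8\rceil\log^2N)$, with a constant depending only on $\varepsilon$. This is at most $K$ for large $N$, because $K\ge\log^3N$. Finally, Steps B and C and Lemma~\ref{lem:signs} give
\[
\Bigl\|S_I-\sum_{\chi\text{ good}}I_\chi\Bigr\|\lesssim N^{-3}.
\]

\paragraph{E: The energy in the bad cells.}
Put $\rho=20\lambda hR$. If $\chi_{R,\theta}$ is not good, some nonzero $k\in\Z^2$ satisfies
\[
|k|\le\rho,\qquad |k\cdot\theta^\perp|\le\rho/K_R .
\]
A given $k$ satisfies this for $O(\rho/|k|)$ of the directions $\theta$. Summing over $0<|k|\le\rho$ shows that there are $O(\rho^2)$ bad cells at scale $R$. Their supports cover a fraction $O(\rho^2/K_R)$ of all directions.

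If $I$ is curved, \eqref{eq:decay} bounds the integral of $|\hat I|^2$ over these supports by a constant times
\[
\frac{\rho^2}{RK_R}\lesssim\lambda^2h^2\,\frac R{K_R}\lesssim\lambda^{10}\frac{h^2}{K\Delta}+\lambda^5h^2\lesssim\lambda^{10}\Delta .
\]
Here we used $R\le1/\Delta$, $h^2/K\le\Delta^2$ and $h^2\le\Delta$. The set of bad cells does not depend on the image. So for a general piecewise smooth $I$, the same bound holds on average over rotations, by \eqref{eq:tail}.

The sum of the good cells lies in $[0,1]$. It equals $1$ on the disc $|\xi|\le R_1/2$, outside the supports of the bad cells. By Plancherel's theorem and \eqref{eq:tail},
\[
\|I-S_I\|^2\lesssim R_1^{-1}+\lambda^{10}\Delta\log N+N^{-6}\lesssim\lambda^{16}\Delta\le N^\varepsilon\Delta
\]
in case (a), and likewise on average in case (b). \qed

\section{Proofs: Converse}\label{app:lower}

In this appendix, implied constants depend only on $I$ and $W$. After exchanging or reflecting coordinates, which preserves $h\Z^2$, we may assume that \eqref{eq:jump} holds with $\varphi''>0$. Choose a compact interval $X\subset[0,1]$ of positive length and a neighborhood in $W$ of the graph over $X$, on which \eqref{eq:jump} holds and $|a|\gtrsim1$. After shrinking both, we extend $a$ and $a_-$ to compactly supported smooth functions. We extend $\varphi$ to $\R$ with $\varphi''\asymp1$ and $|\varphi'''|\lesssim1$.

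For $x\in X$, we use the area-preserving coordinates
\[
s=z_1-x,\qquad t=z_2-\varphi(x)-\varphi'(x)s,
\]
and the tangent boxes $\Bx_x(L,\delta)=\{z:|s|\le L,\ |t|\le\delta\}$.

\subsection{Tangent Boxes and Grid Points}

\begin{lemma}\label{lem:boxes}
Let $0<L,\delta\le1$, and for $z\in\R^2$ put $X_z=\{x\in X:z\in\Bx_x(L,\delta)\}$.
\begin{enumerate}
\item[(a)] We have $|X_z|\lesssim\min\{L,\sqrt\delta\}$ and $\int_{X_z}|z_1-x|\,dx\lesssim\min\{L^2,\delta\}$.
\item[(b)] The set of $x\in X$ for which $\Bx_x(L,\delta)$ meets $h\Z^2$ has measure $O\bigl((L\delta/h^2)^{1/3}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bounds in terms of $L$ are immediate. For fixed $z$, we have $dt/dx=-\varphi''(x)(z_1-x)$, so $t$ is monotone on each side of $x=z_1$. Changing variables gives $\int_{X_z}|z_1-x|\,dx\lesssim\delta$. This integral is at least $|X_z|^2/4$.

(b) We first show that, for all $v>0$,
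\begin{equation}\label{eq:count}
\#\{p\in h\Z^2:\ |p_1|\le2,\ |p_2-\varphi(p_1)|\le v\}\lesssim v/h^2+h^{-2/3}.
\end{equation}
For $v\ge h/8$, count column by column. By monotonicity, it remains to treat $h^{4/3}\le v<h/8$. Put $f(j)=\varphi(hj)/h$ and $J=\lfloor h/(4v)\rfloor$.

Van der Corput's second derivative test \cite[Thm.~2.2]{gk} states that if $|F''|\asymp\eta$ on an interval of length $Y\ge1$, then $\sum e^{2\pi iF(j)}=O(Y\eta^{1/2}+\eta^{-1/2})$, where the sum is over the integers of the interval. Since $f''\asymp h$, it gives
\[
\Bigl|\sum_{|j|\le2/h}e^{2\pi imf(j)}\Bigr|\lesssim(m/h)^{1/2}\qquad(m\ge1).
\]
The Fej\'er kernel $\sum_{|m|<J}(1-|m|/J)e^{2\pi imy}$ is nonnegative, and it is $\gtrsim J$ when $y$ is within $v/h$ of an integer. Summing it over $y=f(j)$ bounds the count by a constant times $1/(hJ)+(J/h)^{1/2}\lesssim v/h^2+v^{-1/2}$. This proves \eqref{eq:count}.

Now let $p$ be a grid point with $X_p\ne\emptyset$, and put $v=|p_2-\varphi(p_1)|$ and $\ell=\min\{L,\sqrt\delta\}$. By (a) and \eqref{eq:count}, the points with $v\le2\delta$ contribute total measure $O((\delta/h^2+h^{-2/3})\ell)$.

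If $v>2\delta$, then $(p_1-x)^2\asymp v$ for $x\in X_p$. Hence $v\lesssim L^2$, and $|X_p|\lesssim\delta/\sqrt v$ by (a). Such points exist only if $\sqrt\delta\lesssim L$. Summing over dyadic ranges of $v$, they contribute
\[
\lesssim\sum_v\bigl(v/h^2+h^{-2/3}\bigr)\frac\delta{\sqrt v}\lesssim\frac{L\delta}{h^2}+h^{-2/3}\ell .
\]
Since $\ell\le(L\delta)^{1/3}$, the result follows when $L\delta\le h^2$. It is trivial otherwise.
\end{proof}

\subsection{Wave Packets}

For $\lambda\ge1$, define
\[
w_x(z)=\exp\Bigl(-\frac{s^2}{2L^2}-\frac{t^2}{2\delta^2}+\frac{i\lambda t}\delta\Bigr).
\]
The integral of $|w_x|$ outside $\Bx_x(\lambda L,\lambda\delta)$ is $O(L\delta e^{-\lambda^2/2})$.

\begin{lemma}[Response of a splat]\label{lem:splat}
We have $\bigl|\int G_{\mu,\Sigma}\,w_x\bigr|\le2\pi L\delta\,e^{-\lambda^2/8}$ in each of the following cases:
\begin{enumerate}
\item[(i)] $|\Sigma_{12}/\Sigma_{11}-\varphi'(x)|\ge\delta/L$ and $\mu\notin\Bx_x(\lambda L,\lambda\delta)$;
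\item[(ii)] $|\mu_1-x|\le1$ and $\mu\notin\Bx_x\bigl(1,2\delta(\lambda+1/L)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the coordinates $u=(s/L,t/\delta)$, the splat is $\exp(-\frac12(u-m)^\top V^{-1}(u-m))$, where
\[
V_{12}/V_{11}=\bigl(\Sigma_{12}/\Sigma_{11}-\varphi'(x)\bigr)L/\delta .
\]
Put $A=(\Id+V)^{-1}$, so that $0\prec A\prec\Id$. Evaluating the Gaussian integral gives
\[
\Bigl|\int G_{\mu,\Sigma}\,w_x\Bigr|=2\pi L\delta\,\sqrt{\det(\Id-A)}\;e^{-Q/2},\qquad Q=m^\top Am+\lambda^2(1-A_{22}).
\]
It suffices to show that $Q\ge\lambda^2/4$.

In case (i), we have $|m|\ge\lambda$ and $V_{22}\ge V_{12}^2/V_{11}\ge V_{11}$. If $\|V\|\le1$, then $m^\top Am\ge\lambda^2/2$. Otherwise, $V_{22}\ge V_{11}$ implies that the top eigenvalue of $V$ has a unit eigenvector whose second coordinate has square at least $1/2$. The corresponding eigenvalue of $\Id-A$ exceeds $1/2$, so $1-A_{22}\ge1/4$.

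In case (ii), we are done if $A_{22}\le1/2$. Otherwise, since $|m_1|\le1/L$ and $|m_2|\ge2(\lambda+1/L)$, we have $|A^{1/2}m|\ge|m_2|/\sqrt2-|m_1|\ge\lambda$.
\end{proof}

\begin{lemma}[Response of the image]\label{lem:edge}
Let $\lambda$ exceed a sufficiently large constant, $0<L\le\lambda^{-2}$ and $e^{-\lambda^2/2}\le\delta\le\lambda^{-4}$. Put $\ell=\min\{L,\sqrt\delta\}$. Then $\bigl|\int I\,w_x\bigr|\gtrsim\lambda^{-3/2}\delta\ell$ for all $x\in X$.
\end{lemma}

\begin{proof}
The box $\Bx_x(\lambda L,\lambda\delta)$ lies in the neighborhood where \eqref{eq:jump} holds. So replacing $I$ everywhere by the right side of \eqref{eq:jump} changes the integral by $O(L\delta e^{-\lambda^2/2})$. Replacing $a$ and $a_-$ by their values at $(s,0)$ changes it by $O(L\delta^2)$. After this, integration in $t$ shows that $a_-$ contributes $O(L\delta e^{-\lambda^2/2})$. All three errors are $O(\lambda^{-2}\delta\ell)$, because $L\sqrt\delta\le\ell$.

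What remains is $\delta$ times
\begin{equation}\label{eq:resp}
\int a(s,0)\,e^{-s^2/(2L^2)}\,\Phi(q(s))\,ds,\qquad \Phi(q)=\int_q^\infty e^{-v^2/2+i\lambda v}dv,
\end{equation}
where $q(s)=(\varphi(x+s)-\varphi(x)-\varphi'(x)s)/\delta\asymp s^2/\delta$. Two integrations by parts give
\[
\Phi(q)=\frac i\lambda\,e^{-q^2/2+i\lambda q}+O(\lambda^{-2}e^{-q})\qquad(q\ge0).
\]
Since $e^{-s^2/(2L^2)-q(s)}\le e^{-cs^2/\ell^2}$, the remainder contributes $O(\lambda^{-2}\ell)$ to \eqref{eq:resp}.

In the leading term, replace $a(s,0)$ by $a(0,0)$, and replace $q$ by $q_0=\varphi''(x)s^2/(2\delta)$. We have $|q-q_0|\lesssim|s|^3/\delta$, and the derivative of $e^{-q^2/2+i\lambda q}$ in $q$ is $O(\lambda e^{-q})$. So the change is at most a constant times
\[
\int\bigl(|s|+|s|^3/\delta\bigr)e^{-cs^2/\ell^2}ds\lesssim\ell^2\le\lambda^{-2}\ell .
\]
Let $Z$ be a standard normal variable, so that $e^{-q_0^2/2}=\E e^{iZq_0}$. Then \eqref{eq:resp} equals
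\[
\frac{i\sqrt{2\pi}\,a(0,0)}\lambda\;\E\Bigl[\bigl(L^{-2}-i(\lambda+Z)\varphi''(x)/\delta\bigr)^{-1/2}\Bigr]+O(\lambda^{-2}\ell).
\]
The quantity in brackets has argument in $[-\pi/4,\pi/4]$, so its real part is at least $1/\sqrt2$ times its modulus. When $|Z|\le1$, the modulus is $\gtrsim\ell/\sqrt\lambda$. The main term therefore has size $\gtrsim\lambda^{-3/2}\ell$, which dominates all the errors for large $\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\lambda=C_0\sqrt{\log(NB)}$, where $C_0$ is a large constant. The implied constants below do not depend on $C_0$. Put
\[
\delta=\lambda^{-8}\max\bigl\{1/(NK),\ h/\sqrt K,\ h^2\bigr\},\qquad\text{so that}\qquad \lambda^{-8}N^{-2}\le\delta\le\lambda^{-8}.
\]
Call $x\in X$ \textit{clear} if every splat of $S$ satisfies (i) or (ii) of Lemma~\ref{lem:splat}. We choose $L\le\lambda^{-2}$ so that all $x$ outside a set of measure $O(1/\lambda)$ are clear.

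\begin{enumerate}
\item \textit{The maximum is $1/(NK)$.} Take $L=\lambda K\delta=\lambda^{-7}/N$. Since $\varphi''\asymp1$, the slope condition in (i) fails for some shape on a set of measure $O(K\delta/L)=O(1/\lambda)$. By Lemma~\ref{lem:boxes}(a), the box in (i) contains some center on a set of measure $O(N\lambda L)=O(\lambda^{-6})$.

\item \textit{The maximum is $h/\sqrt K$.} Then $h\sqrt K\le1$. Take $L=\lambda K\delta\le\lambda^{-7}$. The slope condition is handled as before. We have $(\lambda L)(\lambda\delta)/h^2=\lambda^{-13}$. So by Lemma~\ref{lem:boxes}(b), the box in (i) contains a grid point on a set of measure $O(\lambda^{-4})$.

\item \textit{The maximum is $h^2$.} Take $L=\lambda^{-2}$. Every center satisfies $|\mu_1-x|\le1$. The box in (ii) lies in $\Bx_x(1,4\lambda^{-6}h^2)$. By Lemma~\ref{lem:boxes}(b), it contains a grid point on a set of measure $O(\lambda^{-2})$.
\end{enumerate}

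For large $C_0$, at least half of $X$ is clear, and Lemma~\ref{lem:edge} applies. Moreover, $L/\ell\le\delta^{-1/2}\le N\lambda^4$, so
\[
NB\,L\delta\,e^{-\lambda^2/8}\le\lambda^{-2}\delta\ell .
\]
Write $\Bx_x=\Bx_x(\lambda L,\lambda\delta)\subset W$, and let $x$ be clear. Lemma~\ref{lem:splat} gives $|\int Sw_x|\lesssim\lambda^{-2}\delta\ell$. Since $|I-S|\lesssim NB$, the same bound holds for the integral of $|(I-S)w_x|$ outside $\Bx_x$. Lemma~\ref{lem:edge} now gives
\[
\int_{\Bx_x}|I-S|\gtrsim\lambda^{-3/2}\delta\ell .
\]

Apply the Cauchy--Schwarz inequality with the weight $\ell+|s|$. We have
\[
\int_{\Bx_x}\frac{dz}{\ell+|s|}\lesssim\lambda\delta\log(1+\lambda L/\ell)\lesssim\lambda^3\delta,
\]
and therefore
\[
\int_{\Bx_x}|I-S|^2\,(\ell+|z_1-x|)\,dz\gtrsim\lambda^{-6}\delta\ell^2 .
\]
Integrate this over the clear $x$. For each $z$, Lemma~\ref{lem:boxes}(a) gives $\int_{\{x:z\in\Bx_x\}}(\ell+|z_1-x|)\,dx\lesssim\lambda^2\ell^2$. Hence
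\[
\int_W|I-S|^2\gtrsim\lambda^{-8}\delta\gtrsim\lambda^{-16}\Delta=\frac{\Delta}{C_0^{16}\log^8(NB)} .
\]
This completes the proof. \qed

\section{Proofs: Applications}\label{app:apps}

We first record a lower bound that complements \eqref{eq:tail}. If $I$ is piecewise smooth with a curved jump, then
\begin{equation}\label{eq:taillow}
\int_{|\xi|>R}|\hat I|^2\gtrsim1/R\qquad(R\ge1).
\end{equation}
Indeed, \eqref{eq:jump} gives $\|I(\cdot+(0,v))-I\|^2\gtrsim v$ for small $v>0$. By \eqref{eq:tail}, the frequencies $|\xi|\le R$ contribute at most $v^2\int_{|\xi|\le R}|\xi|^2|\hat I|^2\lesssim v^2R$ to this squared norm. Taking $v$ to be a small constant times $1/R$ proves \eqref{eq:taillow}.

\begin{proof}[Proof of Proposition \ref{prop:round}]
The rounding error of each center is uniform on $[-h/2,h/2]^2$. Let $U$ be this density, so that $\E S_y=S*U$. By Jensen's inequality and the triangle inequality,
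\[
\bigl(\E\|I-S_y\|^2\bigr)^{1/2}\ge\|I-S*U\|\ge\|I-I*U\|-\|I-S\| .
\]
Since $|\hat U(\xi)|\le1/2$ for $|\xi|\ge6/h$, the bound \eqref{eq:taillow} gives $\|I-I*U\|^2\gtrsim h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:vq}]
The proof of Theorem~\ref{thm:lower} uses the grid only through Lemma~\ref{lem:boxes}(b). It applies that lemma to at most one box size $(L',\delta')$, which is determined by $I,N,K,h,B$ and satisfies $L'\delta'\le h^2$.

Translate $I$ by a uniform vector from a small fixed disc, chosen so that its support stays in $(0,1)^2$. For each $x$, the translated box contains a given point with probability $O(L'\delta')$. So for some translation, the set of $x$ whose box meets $\mathcal P$ has measure $O(L'\delta'/h^2)$. This replaces Lemma~\ref{lem:boxes}(b). The rest of the proof is unchanged, with constants that do not depend on the translation.
\end{proof}

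\begin{proof}[Proof of Proposition \ref{prop:kernel}]
Let $k$ range over $(2\pi/h)\Z^2$, and let $\xi$ range over a fundamental domain of this lattice. Let $P(\xi)$ be the orthogonal projection in $\ell^2$ onto the span of the $K$ vectors $(\hat g_j(\xi+k))_k$. For every $S\in\mathcal V$, the vector $(\hat S(\xi+k))_k$ lies in the range of $P(\xi)$.

The corresponding vector for $I(\cdot-y)$ has entries $\hat I(\xi+k)e^{-i(\xi+k)\cdot y}$. Averaging over $y$ removes the off-diagonal terms from its squared distance to that range. With $m(\xi+k)=P(\xi)_{kk}$, we obtain
\begin{equation}\label{eq:fiber}
\E\inf_{S\in\mathcal V}\|I(\cdot-y)-S\|^2\ge\frac1{(2\pi)^2}\int_{\R^2}(1-m)|\hat I|^2,\qquad 0\le m\le1,\qquad\int_{\R^2} m\le K(2\pi/h)^2 .
\end{equation}

Suppose first that $I$ is curved. Restrict the integral to $|\xi|>R$. By \eqref{eq:taillow} and \eqref{eq:decay}, it is at least $c_1R^{-1}-C_1R^{-3}K/h^2$. Taking $R$ to be a large constant times $\sqrt K/h$ proves the result.

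For general $I$, choose a real smooth cutoff $\zeta$, equal to $1$ near the curved jump and supported in a small neighborhood of it. Then $\zeta I$ can be written as a curved piecewise smooth image with a curved jump, so it satisfies \eqref{eq:decay} and \eqref{eq:taillow}. Let $\sigma=|\hat\zeta|/\|\hat\zeta\|_1$, which is an even probability density. The Cauchy--Schwarz inequality gives $|\widehat{\zeta I}|^2\lesssim\sigma*|\hat I|^2$.

Let $F=\{m>1/2\}$, which has measure $O(K/h^2)$, and put $m'=\sigma*\one_F$. Applying the Cauchy--Schwarz inequality separately to $\hat I\one_F$ and $\hat I\one_{F^c}$ refines the last bound to
\[
|\widehat{\zeta I}|^2\lesssim m'\cdot\bigl(\sigma*|\hat I|^2\bigr)+\sigma*\bigl(\one_{F^c}|\hat I|^2\bigr).
\]
For $\eta>0$, integrate this over $\{|\xi|>R,\ m'\le\eta\}$. The set $\{m'>\eta\}$ has measure $O(K/(\eta h^2))$. Also $\int_{|\xi|>R}\sigma*|\hat I|^2\lesssim1/R$, by \eqref{eq:tail} and the rapid decay of $\sigma$. Hence
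\[
\frac{c_1}R-\frac{C_1K}{\eta h^2R^3}\le\frac{C_2\eta}R+C_2\int_{F^c}|\hat I|^2 .
\]
Take $\eta$ to be a small constant, and then take $R$ to be a large constant times $\sqrt K/h$. This gives $\int_{F^c}|\hat I|^2\gtrsim h/\sqrt K$. Since $1-m\ge1/2$ on $F^c$, the result follows from \eqref{eq:fiber}.
\end{proof}

\end{document}
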